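# Slow convergence of a shrinking projection method from every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no choice of starting point and relaxation parameters can be relied on to make the hybrid projection algorithm of Gu and Lu fast. We construct a firmly nonexpansive mapping on $\ell^2$ whose Picard iterates converge faster than every power of $1/n$, uniformly on bounded sets. For this mapping, the error of the hybrid algorithm is $n^{-1+o(1)}$ from every starting point other than the solution, for all relaxation parameters bounded away from one. The exponent is optimal among nonexpansive mappings with such Picard iterates. We also construct strict contractions with eventual lower bounds from every such starting point: $n^{-3\log\log n}$ for all these parameters, and $n^{-63}$ for parameters at most $1/200$.

**MSC:** 47H05; 47H09; 47J25; 90C33

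**Keywords:** fixed point; lower bound; monotone operator; nonexpansive mapping; shrinking projection method

## 1 Introduction and preliminaries

In what follows, $H$ is the real Hilbert space $\ell^2$ with standard basis $f_1,f_2,\dots$. The metric projection onto a nonempty closed convex set $C$ is written $\operatorname{Proj}_C$, and $\hat x=x/\|x\|$ for $x\ne0$.

A mapping $S:H\to H$ is *nonexpansive* if it is $1$-Lipschitz, and a *strict contraction* if it has a Lipschitz constant below one. Its fixed point set is $F(S)$. A mapping $T$ is *$\beta$-inverse-strongly monotone* if
$$\langle Tx-Ty,x-y\rangle\ge\beta\|Tx-Ty\|^2,\quad\forall x,y\in H.$$
For $\beta=1$, this says that $I-T$ is *firmly nonexpansive*. We call a nonexpansive mapping $S$ *rapidly convergent* if
$$\sup_{\|x\|\le R}\|S^nx\|=O(n^{-q}),\quad\forall R,q>0.$$
Every strict contraction that fixes $0$ is rapidly convergent.

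Gu and Lu [1] considered a nonexpansive $S$, a monotone $\alpha$-Lipschitz $A$, a $\beta$-inverse-strongly monotone $B$, and a maximal monotone $M$ with domain in $C$. They compute
$$v_n=(I+s_nM)^{-1}(x_n-s_nBx_n),\qquad z_n=\operatorname{Proj}_C(v_n-r_nAv_n),$$
$$y_n=\alpha_nx_n+(1-\alpha_n)S\operatorname{Proj}_C(v_n-r_nAz_n),$$
and then take the shrinking projection step
$$C_1=C,\qquad C_{n+1}=\{v\in C_n:\|y_n-v\|\le\|x_n-v\|\},\qquad x_{n+1}=\operatorname{Proj}_{C_{n+1}}x_1.\tag{1.1}$$
Suppose that $r_n$ and $s_n$ stay in compact subintervals of $(0,1/\alpha)$ and $(0,2\beta)$. Suppose also that $\{\alpha_n\}$ is *admissible*, meaning $\alpha_n\ge0$ and $\sup_n\alpha_n<1$. Their Theorem 2.1 gives strong convergence to the point of $F(S)\cap(B+M)^{-1}(0)\cap\mathrm{VI}(C,A)$ nearest to $x_1$, if this set is nonempty. Here $\mathrm{VI}(C,A)$ is the solution set of the variational inequality for $A$ on $C$. No rate is given.

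From now on $C=H$. When $A=B=M=0$, the algorithm is (1.1) with
$$y_n=\alpha_nx_n+(1-\alpha_n)Sx_n.\tag{1.2}$$

The step (1.1) is due to Takahashi, Takeuchi and Kubota [2] and descends from Haugazeau's method; see [3, 4]. The closest quantitative work known to us is Pang's. In [5] he proved finite convergence, for certain conical problems in $\mathbb R^d$, of a method that retains all its half-spaces. In [6] he proved, under linear regularity, that Haugazeau-type methods have rate $O(1/n)$ in objective value and $O(n^{-1/2})$ in norm. He also showed by examples that the first rate cannot be improved. Those examples, like the oracle lower bounds of Nemirovsky and Yudin [7], pair a problem with a particular starting point. Bounds of that kind leave room for good starting points. For instance, alternating projections onto subspaces can be arbitrarily slow, yet they beat any given power of $1/n$ on a dense set [8].

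We construct single mappings that have no good starting point apart from the solution $0$. For one rapidly convergent mapping, (1.1)–(1.2) gives $\|x_n\|=n^{-1+o(1)}$ for every $x_1\neq0$ and every admissible $\{\alpha_n\}$, even if these are chosen with full knowledge of the mapping. For every rapidly convergent mapping, the best of the first $n$ iterates has error at most $n^{-1+o(1)}$. In this sense, the best case for our example has the same exponent as the worst case for the class. We obtain weaker bounds for strict contractions. In all asymptotic statements, the constants and the onset of the estimate may depend on $x_1$ and on the parameters.

As in [7], each evaluation of our mappings produces a new direction. Here this has to happen along every orbit, which is the purpose of Lemmas 1.4–1.6. New directions limit the progress of one step to about $\|x_n\|^2$. The iterates might still progress quickly by moving away from the solution and returning, and Lemma 1.3 limits what such excursions can gain.

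In Lemmas 1.1–1.4, $\{x_n\}$ is generated by (1.1) from any points $y_n$ with
$$\|y_n\|\le\|x_n\|,\qquad y_n\ne x_n.\tag{1.3}$$
Put
$$e_n=\|x_n\|,\qquad g_n=x_n-y_n,\qquad \nu_n=\hat g_n,\qquad b_n=\langle\nu_n,x_n\rangle-\tfrac12\|g_n\|=\frac{e_n^2-\|y_n\|^2}{2\|g_n\|},$$
$$\delta_n=\tfrac12\bigl(e_1^2-\|x_n-x_1\|^2\bigr),\qquad \sigma_n=\operatorname{dist}\bigl(\nu_n,\operatorname{span}\{\nu_k:k<n\}\bigr).$$
The $n$th half-space in (1.1) is $\{v:\langle\nu_n,v\rangle\le b_n\}$, and it contains $0$. The optimality conditions for projection onto a polyhedron give multipliers $\mu_{n,k}\ge0$ with
$$x_1-x_n=\sum_{k<n}\mu_{n,k}\nu_k,\qquad \mu_{n,k}\bigl(b_k-\langle\nu_k,x_n\rangle\bigr)=0.\tag{1.4}$$

Write $\mu_n=\mu_{n+1,n}$. If $\mu_n=0$, then $x_{n+1}=\operatorname{Proj}_{C_n}x_1=x_n$, although $x_n\notin C_{n+1}$. Hence $\mu_n>0$, the point $x_{n+1}$ lies on the $n$th hyperplane, and $e_{n+1}\ge b_n$. This argument uses (1.3) only up to index $n$, so we may use it when verifying (1.3) by induction.

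**Lemma 1.1** *We have $e_n^2/2\le\delta_n\le e_1e_n$ and, for all $m,n$,*
$$\delta_n-\delta_m=\tfrac12\|x_m-x_n\|^2+\sum_{k<n}\mu_{n,k}\bigl(b_k-\langle\nu_k,x_m\rangle\bigr).\tag{1.5}$$
*Moreover,*
$$\tfrac18\|g_n\|^2\le\delta_n-\delta_{n+1}\le\tfrac12\mu_n\|g_n\|,\tag{1.6}$$
$$\tfrac12\mu_n\|g_n\|\ge\|x_{n+1}-x_n\|^2+\mu_{n-1}(b_{n-1}-e_{n+1})_+,\tag{1.7}$$
*where the last term is omitted for $n=1$. If $J\ge1$ and $\|g_n\|\le2J\sigma_ne_n$, then*
$$e_{n+1}\le2Je_n,\qquad\delta_n-\delta_{n+1}\le J^2e_n^2.\tag{1.8}$$

*Proof* We have $\delta_n=\langle x_1,x_n\rangle-e_n^2/2$, and $0\in C_n$ gives $\langle x_1,x_n\rangle\ge e_n^2$. This proves the first assertion. Expanding $\|x_m-x_1\|^2$ about $x_n$ and using (1.4) gives (1.5).

Let $D=\|x_{n+1}-x_n\|$, so that $D\ge\|g_n\|/2$. Applying (1.5) to $n$ and $n+1$ in both orders yields
$$\tfrac12D^2+\mu_{n-1}(b_{n-1}-e_{n+1})_+\le\delta_n-\delta_{n+1}\le\tfrac12\mu_n\|g_n\|-\tfrac12D^2.$$
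This proves (1.6) and (1.7). Finally, (1.4) gives $D\ge\mu_n\sigma_n$. Under the last hypothesis, $D^2\le\frac12\mu_n\|g_n\|\le JDe_n$. Thus $D\le Je_n$, and (1.8) follows. □

In particular, $\delta_n$ decreases and $e_n\le e_1$. The next estimate uses the same kind of recursion as [6, Theorem 4.8].

**Lemma 1.2** *Suppose that $\|g_n\|\ge ce_n^{1+p}$ for all $n$, where $c>0$ and $p\ge0$. Then $x_n\to0$ and $\min_{k\le n}e_k=O(n^{-1/(1+2p)})$.*

*Proof* Lemma 1.1 gives
$$\delta_n-\delta_{n+1}\ge \tfrac18c^2e_n^{2+2p}\ge c'\delta_n^{2+2p}$$
for some $c'>0$. By convexity, $\delta_n^{-(1+2p)}$ increases by at least $(1+2p)c'$ at each step. Hence $\delta_n=O(n^{-1/(1+2p)})$ and $x_n\to0$. Summing the first inequality from $n$ to $2n-1$ gives $n\min_{k<2n}e_k^{2+2p}=O(\delta_n)$, which proves the estimate. □

**Lemma 1.3** *Suppose that $x_k\to0$ and that $b_k\ge e_k/3$ for all $k$. Let $m\le n$, $\gamma\in(0,1)$ and $J\ge1$ satisfy*
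$$b_k\ge(1-\gamma)e_k\quad(k\ge m),\qquad\|g_k\|\le2J\sigma_ke_k\quad(m\le k<n).$$
*Put $G=1+1/(6\gamma)$ and $K=12J$, and let $j\ge0$ be an integer.*

(a) *If $m\le i\le n$ and $e_i\ge K^je_m$, then $\delta_i-\delta_{i+1}\le G^{-j}e_1e_m$.*

(b) *If $4e_n\le e_1$, $m$ is the first index with $e_m\le12e_n$, and $G^j\ge12n$, then*
$$e_n>\frac{e_1}{nK^{2j+2}}.$$

*Proof* For $i\ge m$, let $i^*$ be the first index after $i$ with $e_{i^*}<e_i$. We first show that
$$l\ge i^*,\quad e_l\le e_i/6\quad\Longrightarrow\quad\delta_i-\delta_l\ge G(\delta_i-\delta_{i^*}).\tag{1.9}$$
Let $W=\sum_{i\le k<i^*}\mu_{i^*,k}$. For $i\le k<i^*$ we have $e_k\ge e_i$, so $b_k\ge(1-\gamma)e_i$ and $b_k\ge e_i/3$. Both $x_i$ and $x_l$ satisfy the constraints with $k<i$. Therefore (1.5), with the multipliers at $i^*$, gives
$$\delta_{i^*}-\delta_i\ge-\gamma e_iW,\qquad\delta_{i^*}-\delta_l\ge(e_i/3-e_l)W\ge e_iW/6.$$
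Thus $\delta_{i^*}-\delta_l\ge(\delta_i-\delta_{i^*})/(6\gamma)$, which is (1.9).

Next, under the hypotheses of (a), we prove the stronger bound
$$\delta_i-\delta_{i^*}\le G^{-j}e_1e_m$$
by induction on $j$. For $j=0$ it follows from $\delta_i\le\delta_m\le e_1e_m$.

Let $j\ge1$. Since $e_m\le e_i/12$, there is a last index $h\in[m,i)$ with $e_h\le e_i/6$. By (1.8),
$$e_h\ge\frac{e_{h+1}}{2J}>\frac{e_i}{K}\ge K^{j-1}e_m.$$
For $h<k<i^*$ we have $e_k>e_i/6\ge e_h$. Hence $h^*\ge i^*$, and also $e_{h^*}<e_i/6$. Now (1.9) and the induction hypothesis at $h$ give
$$G(\delta_i-\delta_{i^*})\le\delta_i-\delta_{h^*}\le\delta_h-\delta_{h^*}\le G^{-(j-1)}e_1e_m.$$
This proves (a).

In (b), every $k<m$ has $b_k>4e_n$, so $4e_n\hat x_1\in C_m$. Consequently,
$$\delta_m\ge4e_1e_n-8e_n^2\ge2e_1e_n.$$
Since $\delta_n\le e_1e_n$, some $i\in[m,n)$ satisfies
$$\delta_i-\delta_{i+1}>e_1e_n/n\ge G^{-j}e_1e_m.$$
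By (a), $e_i<K^je_m\le12K^je_n$. Then (1.8) gives $e_1e_n/n<J^2e_i^2<K^{2j+2}e_n^2$. □

Define a bilinear product on $H$ by
$$x\star z=\sum_{i,j\ge1}\langle x,f_i\rangle\langle z,f_j\rangle f_{2^i3^j}.$$
It is a copy of the tensor product inside $H$, so
$$\langle x\star z,x'\star z'\rangle=\langle x,x'\rangle\langle z,z'\rangle.$$
Like the unilateral shift, it moves the first nonzero coordinate of $x$ to the right. This is what allows an arbitrary starting point in the next lemma.

**Lemma 1.4** *Let $\Psi$ map $H\setminus\{0\}$ into the unit sphere, and put $w_n=x_n\star\Psi(x_n)$. Suppose that $g_n=p_nx_n-q_nw_n$ with $p_n\in\mathbb R$ and $q_n>0$. Set*
$$V_n=\operatorname{span}\{x_1,w_1,\dots,w_{n-1}\},\qquad\psi_n=\operatorname{dist}\bigl(\Psi(x_n),\operatorname{span}\{\Psi(x_k):k<n\}\bigr).$$
*Then $V_n$ contains $x_1,\dots,x_n$ and $g_1,\dots,g_{n-1}$. There are positive numbers $\omega_n\to1$ such that*
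$$\sigma_n\|g_n\|\ge\operatorname{dist}(g_n,V_n)\ge q_n\omega_ne_n\psi_n.$$

*Proof* The inclusions follow by induction from (1.4), and they imply the first inequality.

Let the first nonzero coordinate of $x_1$ have index $i$. By induction, every $x_n$ vanishes in the coordinates below $i$, and every $w_n$ vanishes in the coordinates up to and including $i$. Put $Y_n=\operatorname{span}\{w_1,\dots,w_n\}$, with $Y_0=\{0\}$, and $u_n=\operatorname{dist}(x_1,Y_n)$. The sequence $u_n$ is nonincreasing and bounded below by $|\langle x_1,f_i\rangle|>0$. Hence $\omega_n:=u_n/u_{n-1}\to1$.

Project $x_1$ and $w_n$ onto $Y_{n-1}^\perp$, and compute the area of the resulting parallelogram in two ways:
$$u_{n-1}\operatorname{dist}(w_n,V_n)=u_n\operatorname{dist}(w_n,Y_{n-1}).$$
If $\psi_n>0$, choose a unit vector $z$ orthogonal to $\Psi(x_k)$ for all $k<n$, with $\langle z,\Psi(x_n)\rangle=\psi_n$. The unit vector $\hat x_n\star z$ is orthogonal to $Y_{n-1}$, and its inner product with $w_n$ is $e_n\psi_n$. Thus $\operatorname{dist}(w_n,Y_{n-1})\ge e_n\psi_n$. Since $\operatorname{dist}(g_n,V_n)=q_n\operatorname{dist}(w_n,V_n)$, the proof is complete. □

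We use two classical facts. The kernel $\exp(-\tau\|\xi-\xi'\|^2)$ is positive semidefinite on every Hilbert space for $\tau>0$ [9]. Every positive semidefinite kernel is the Gram kernel of a mapping into a Hilbert space [10]. Bounding kernel matrices in terms of the separation of the points is a familiar device in interpolation theory [11].

**Lemma 1.5** *There is a $\sqrt6$-Lipschitz mapping $\Phi$ from $H\times\mathbb R$ into the unit sphere of $H$ with the following property. If $\xi_1,\dots,\xi_n$ have mutual distances at least $d\in(0,1]$, then*
$$\operatorname{dist}\bigl(\Phi(\xi_n),\operatorname{span}\{\Phi(\xi_k):k<n\}\bigr)\ge\frac{d^2}{2\log(3n)}.$$

*Proof* Choose $\Phi$ with
$$\langle\Phi(\xi),\Phi(\xi')\rangle=3\sum_{j\ge1}4^{-j}\exp\bigl(-2^j\|\xi-\xi'\|^2\bigr).$$
The right side equals one on the diagonal and is at least $1-3\|\xi-\xi'\|^2$. So $\Phi$ has unit norm and is $\sqrt6$-Lipschitz. The closed span of its range is separable and may therefore be placed in $H$.

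Let $j\ge1$ be least with $2^jd^2\ge\log(3n)$. The matrix with entries $\exp(-2^j\|\xi_k-\xi_l\|^2)$ has diagonal entries one and other entries at most $1/(3n)$. Its eigenvalues are therefore at least $2/3$. The other terms of the series are positive semidefinite, so the Gram matrix of the $\Phi(\xi_k)$ is at least $4^{-j}I$. The distance in question is thus at least $2^{-j}\ge d^2/(2\log(3n))$. □

**Lemma 1.6** *Let $\varepsilon:(0,\infty)\to(0,1/20]$ be continuously differentiable, with $0\le r\varepsilon'(r)\le\varepsilon(r)$. There is a mapping $T:H\to H$ with $T0=0$ and the following properties.*

(a) *$T$ is $\frac18$-Lipschitz and $1$-inverse-strongly monotone, and $\langle Tx,x\rangle\ge\frac12\varepsilon(\|x\|)\|x\|^2$ for $x\neq0$. If $\varepsilon$ is constant, then $I-T$ is a strict contraction.*

(b) *Let $x_1\ne0$ and $0<t\le t_n\le2$, and use $y_n=x_n-t_nTx_n$ in* (1.1). *Then* (1.3) *holds. With $\varepsilon_n=\varepsilon(e_n)$ and some $L\ge1$ independent of $n$,*
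$$\|g_n\|\ge\tfrac12t\varepsilon_ne_n,\qquad b_n\ge(1-2\varepsilon_n)e_n,\qquad\|g_n\|\le2L\log(3n)\,\sigma_ne_n.$$

*Proof* For $x\ne0$, define
$$\xi(x)=\left(\frac{\hat x}{\varepsilon(\|x\|)},\ \int_1^{\|x\|}\frac{ds}{s\varepsilon(s)}\right),\qquad\Psi(x)=\Phi(\xi(x)),$$
$$Tx=\varepsilon(\|x\|)x-\tfrac18\varepsilon(\|x\|)^2\,x\star\Psi(x).$$
With $T0=0$, this mapping is continuous, and the bound on $\langle Tx,x\rangle$ is immediate.

Consider a segment $z=x+\tau h$, $0\le\tau\le1$, that avoids $0$. Along it $\Psi$ and $T$ are Lipschitz, so they are differentiable for almost every $\tau$ and are the integrals of their derivatives. Write $r=\|z\|$, $\varepsilon=\varepsilon(r)$, and $h=h_0\hat z+h_\perp$ with $h_\perp\perp z$. Then
$$\frac{d\xi}{d\tau}=\left(\frac{h_\perp}{r\varepsilon}-\frac{\varepsilon'h_0}{\varepsilon^2}\hat z,\ \frac{h_0}{r\varepsilon}\right),\qquad\left\|\frac{d\xi}{d\tau}\right\|\le\frac{\sqrt2\,\|h\|}{r\varepsilon}.$$
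Hence the derivative of $\varepsilon^2z\star\Psi(z)$ has norm at most $(3\varepsilon^2+\sqrt{12}\,\varepsilon)\|h\|\le4\varepsilon\|h\|$. The derivative of $\varepsilon z$ is $\varepsilon h+r\varepsilon'h_0\hat z$. Thus $v=d(Tz)/d\tau$ satisfies
$$\langle v,h\rangle\ge\tfrac12\varepsilon\|h\|^2,\qquad\|v\|\le\tfrac52\varepsilon\|h\|.$$
As $\varepsilon\le1/20$, we obtain $\|v\|\le\|h\|/8$ and $\|v\|^2\le\langle v,h\rangle$. Integration and Jensen's inequality give the Lipschitz and inverse-strong monotonicity bounds. Segments through $0$ are covered by continuity. For constant $\varepsilon$, we also have $\|h-v\|^2\le(1-\varepsilon/2)\|h\|^2$. This proves (a).

For (b), suppose that $x_n\ne0$. Then $g_n=t_n\varepsilon_n(x_n-\zeta_n)$ with $\|\zeta_n\|=\varepsilon_ne_n/8$. Therefore
$$\tfrac12t\varepsilon_ne_n\le\|g_n\|\le3\varepsilon_ne_n,\qquad\langle\nu_n,x_n\rangle\ge e_n-2\|\zeta_n\|.$$
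It follows that $b_n\ge(1-2\varepsilon_n)e_n>0$. So (1.3) holds at $n$ and $x_{n+1}\ne0$. Induction proves the first two estimates.

Next, we show that the points $\xi(x_k)$ are separated. For $k<l$, the $k$th constraint gives
$$\|x_l-x_k\|\ge\tfrac12\|g_k\|\ge\tfrac14t\varepsilon_ke_k.$$
Suppose first that $|e_l-e_k|\ge t\varepsilon_ke_k/8$. Since $\varepsilon$ is nondecreasing and $\varepsilon(r)/r$ is nonincreasing, we have $s\varepsilon(s)\le4\varepsilon_ke_k$ for $s\le2e_k$. Integrate from $e_k$ towards $e_l$ over a length $t\varepsilon_ke_k/8$. This shows that the second components of $\xi(x_k)$ and $\xi(x_l)$ differ by at least $t/32$.

Otherwise, $\|\hat x_l-\hat x_k\|\ge t\varepsilon_k/8$. For $a,a'>0$, the triangle inequality gives $a\|\hat x_k-\hat x_l\|\le2\|a\hat x_k-a'\hat x_l\|$. So the first components differ by at least $t/16$.

Lemma 1.5 now gives $\psi_n\ge t^2/(2048\log(3n))$. By Lemma 1.4 with $q_n=t_n\varepsilon_n^2/8$,
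$$\frac{\|g_n\|}{\sigma_ne_n}\le\frac{\|g_n\|^2}{q_n\omega_ne_n^2\psi_n}\le\frac{72}{t\omega_n\psi_n}.$$
Since $\inf_n\omega_n>0$, the last estimate follows. □

## 2 Main results

**Theorem 2.1** *There is a $\frac18$-Lipschitz, $1$-inverse-strongly monotone mapping $T:H\to H$ such that $T^{-1}(0)=\{0\}$, $I-T$ is rapidly convergent, and the following holds. Let $x_1\ne0$, and let $\{x_n\}$ be generated by* (1.1) *with $C=H$ and*
$$y_n=x_n-t_nTx_n,\qquad0<\inf_nt_n\le\sup_nt_n\le2.$$
*Then*
$$\lim_{n\to\infty}\frac{\log\|x_n\|}{\log n}=-1.$$

*Proof* Apply Lemma 1.6 with
$$\varepsilon(r)=\tfrac1{20}\exp\Bigl(-\sqrt{\log(3+1/r)}\Bigr),$$
which satisfies $0\le r\varepsilon'(r)\le\varepsilon(r)/2$. Part (a) shows that $0$ is the only zero of $T$.

First, we show that $S=I-T$ is rapidly convergent. Part (a) gives
$$\|Sx\|^2\le\bigl(1-\tfrac12\varepsilon(\|x\|)\bigr)\|x\|^2.$$
If $\|x\|\le R$ and $\|S^nx\|\ge n^{-q}$, then all earlier iterates also have norm at least $n^{-q}$. Hence
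$$n^{-2q}\le R^2\exp\bigl(-\tfrac12n\varepsilon(n^{-q})\bigr).$$
This is impossible for large $n$, because $\varepsilon(n^{-q})=n^{-o(1)}$.

Next, for every $p>0$, the function $\varepsilon(r)/r^p$ has a positive lower bound on $(0,e_1]$. So there is $c_p>0$ with
$$\|g_n\|\ge c_pe_n^{1+p},\quad\forall n\ge1.\tag{2.1}$$
Lemma 1.2 gives $x_n\to0$ and
$$\min_{k\le n}e_k\le n^{-1+o(1)}.\tag{2.2}$$

Let $n$ be large, and let $m\le n$ be any index with $e_m\le n^{-3/4}$. For $k\ge m$,
$$e_k^2\le2\delta_m\le2e_1n^{-3/4}\le n^{-1/2}.$$
By Lemma 1.6(b), the hypotheses of Lemma 1.3 hold with $\gamma=2\varepsilon(n^{-1/4})$ and $J=L\log(3n)$. For these values,
$$\log G\ge\tfrac12\sqrt{\log n},\qquad\log K=O(\log\log n).$$
Taking $j=\lceil4\sqrt{\log n}\rceil$, we obtain
$$G^j\ge n^2\ge12n,\qquad K^{2j+2}=n^{o(1)}.\tag{2.3}$$

For the upper bound, choose $m$ to attain the minimum in (2.2). If $e_n<K^je_m$, then $e_n\le n^{-1+o(1)}$. Otherwise, Lemma 1.3(a) and (1.6) give $\|g_n\|^2\le8e_1^2/n^2$. By (2.1), this implies $e_n=O(n^{-1/(1+p)})$ for every $p>0$. Thus $e_n\le n^{-1+o(1)}$ in both cases.

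For the lower bound, let $m$ be the first index with $e_m\le12e_n$. The upper bound shows that $e_m\le n^{-3/4}$ and $4e_n\le e_1$ for large $n$. Lemma 1.3(b) and (2.3) then give $e_n\ge n^{-1-o(1)}$. □

Taking $t_n=1-\alpha_n$ gives the result for fixed point problems, where the exponent is optimal.

**Corollary 2.2** *Let $\{x_n\}$ be generated by* (1.1)–(1.2) *with $C=H$ and admissible $\{\alpha_n\}$.*

(a) *For every rapidly convergent $S$ and every $x_1$, we have $\min_{k\le n}\|x_k\|\le n^{-1+o(1)}$.*

(b) *There is one firmly nonexpansive, rapidly convergent $S$ such that $\|x_n\|=n^{-1+o(1)}$ for every $x_1\ne0$ and every admissible $\{\alpha_n\}$.*

*Proof* Part (b) is Theorem 2.1 with $S=I-T$.

In (a), rapid convergence implies $F(S)=\{0\}$. We may assume that no $x_n$ is zero, so (1.3) holds. Fix $p>0$. For $0<\|x\|\le e_1$, there is a positive integer $k=O(\|x\|^{-p})$, uniformly in $x$, with $\|S^kx\|\le\|x\|/2$. Hence
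$$\tfrac12\|x\|\le\|x-S^kx\|\le k\|x-Sx\|.$$
Thus (2.1) holds for every $p>0$, and Lemma 1.2 applies. □

The mapping in (b) is not a strict contraction, since $\|Tx\|/\|x\|\to0$ as $x\to0$. Strict contractivity does not restore linear convergence, however.

**Theorem 2.3** *There is a strict contraction $S:H\to H$ with $S0=0$ and the following property. For every $x_1\ne0$ and every admissible $\{\alpha_n\}$, the sequence generated by* (1.1)–(1.2) *with $C=H$ satisfies*
$$\|x_n\|\ge n^{-3\log\log n}$$
*for all sufficiently large $n$.*

*Proof* Use Lemma 1.6 with $\varepsilon\equiv1/20$, and put $S=I-T$. Lemma 1.2 gives $x_n\to0$. For large $n$, Lemma 1.3(b) applies with $\gamma=1/10$, $J=L\log(3n)$ and $j=\lceil\log_2(12n)\rceil$, because $G>2$. Therefore
$$\log(1/e_n)\le\left(\frac2{\log2}+o(1)\right)\log n\,\log\log n.$$
Since $2/\log2<3$, the result follows. □

For small relaxation parameters, including $\alpha_n\equiv0$, a different mapping removes the factor $\log\log n$. We have not optimized the constants.

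**Theorem 2.4** *There is a $\frac9{10}$-Lipschitz mapping $S:H\to H$ with $\|Sx\|=\|x\|/200$ for all $x$ and the following property. For every $x_1\ne0$ and every $\{\alpha_n\}\subset[0,1/200]$, the sequence generated by* (1.1)–(1.2) *with $C=H$ satisfies*
$$\|x_n\|\ge n^{-63}$$
*for all sufficiently large $n$.*

*Proof* Let $N=180^2-1$, and write $z^{\star N}$ for the $N$-fold product of $z$, bracketed from the left. Define
$$\Psi(x)=\hat x^{\star N},\qquad Sx=\tfrac1{200}\,x\star\Psi(x),\qquad S0=0.$$
For $c=\langle\hat x,\hat z\rangle$, we have $1-c^{N+1}\le(N+1)(1-c)$. Hence
$$200^2\|Sx-Sz\|^2=(\|x\|-\|z\|)^2+2\|x\|\|z\|(1-c^{N+1})\le180^2\|x-z\|^2.$$

Since $\|y_n\|\le e_n/100$, induction gives (1.3) and, with $\kappa=0.495$,
$$0.99e_n\le\|g_n\|\le1.01e_n,\qquad e_{n+1}\ge b_n\ge\tfrac12(e_n-\|y_n\|)\ge\kappa e_n.$$
Lemma 1.2 gives $x_n\to0$. We shall show that $\sigma_n$ is eventually bounded below by an absolute constant.

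First, we estimate the multipliers. Put
$$R_n=e_{n+1}/e_n\ge\kappa,\qquad\lambda_n=\mu_n/\|g_n\|,\qquad\Gamma_n=\lambda_n/R_n.$$
Since $x_{n+1}$ lies on the bisector of $x_n$ and $y_n$,
$$\|x_{n+1}-x_n\|=\|x_{n+1}-y_n\|\ge e_{n+1}-e_n/100\ge0.979e_{n+1}.$$
Thus (1.7) gives $\lambda_n\ge1.87R_n^2$, and so $\Gamma_n\ge0.9$.

For $n\ge2$, put $P=R_{n-1}R_n$. Inserting the bound for $\lambda_{n-1}$ into the last term of (1.7) gives
$$\lambda_n\ge1.87R_n^2+3.6(\kappa-P)_+.$$
If $P<\kappa$, then $R_{n-1}^2/P\ge\kappa$. In all cases, therefore,
$$\Gamma_{n-1}\Gamma_n\ge1.87^2P+1.87\cdot3.6\,\frac{R_{n-1}^2}{P}(\kappa-P)_+\ge3.3\bigl(P+(\kappa-P)_+\bigr)\ge1.6.\tag{2.4}$$

Next, we follow the new component of each iterate. Use the notation of Lemma 1.4, with $q_n=(1-\alpha_n)/200$ and $V_0=\{0\}$, and put
$$\theta_n=\operatorname{dist}(\hat x_n,V_{n-1}),\qquad\bar\theta=1/540.$$
Let $z$ be the projection of $\hat x_n$ onto $V_{n-1}$. The vectors $\Psi(x_n)$ and $z^{\star N}$ have the same inner products with $\Psi(x_k)$ for $k<n$. Hence
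$$\psi_n^2\ge1-(1-\theta_n^2)^N\ge\frac{N\theta_n^2}{1+N\theta_n^2},$$
which gives $\psi_n\ge170\min\{\theta_n,\bar\theta\}$.

By (1.4), $x_{n+1}+\lambda_ng_n\in V_n$, so
$$\theta_{n+1}=\Gamma_n\operatorname{dist}(g_n,V_n)/e_n.$$
As $\theta_1=1$, Lemma 1.4 shows inductively that every $\theta_n$ is positive. Since $170q_n>0.84$ and $\omega_n\to1$, it also gives, for large $n$,
$$\operatorname{dist}(g_n,V_n)\ge0.8e_n\min\{\theta_n,\bar\theta\},\qquad\theta_{n+1}\ge0.8\Gamma_n\min\{\theta_n,\bar\theta\}.\tag{2.5}$$
Applying the second inequality twice and using (2.4), we obtain
$$\theta_{n+2}\ge\min\{1.024\,\theta_n,\ 0.72\,\bar\theta\}.$$
Thus $\theta_n\ge0.72\,\bar\theta=1/750$ for all large $n$. For such $n$, (2.5) yields
$$\frac{\|g_n\|}{2\sigma_ne_n}\le\frac{1.01^2\cdot750}{1.6}<500.$$

Finally, the first index $m$ with $e_m\le12e_n$ tends to infinity with $n$. So Lemma 1.3(b) applies for large $n$, with $J=500$, $\gamma=0.505$ and $j=\lceil\log(12n)/\log G\rceil$. Here $K=6000$ and $G>1.33$. Hence
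$$\limsup_{n\to\infty}\frac{\log(1/e_n)}{\log n}\le1+\frac{2\log6000}{\log1.33}<63.$$
This completes the proof. □

## 3 Applications

In this section $C=H$, and $T$ is the mapping of Theorem 2.1. We begin with the gradient-projection scheme for variational inequalities in [1, Corollary 2.5], taking its nonexpansive mapping to be the identity.

**Theorem 3.1** *Let $B=T$, so that $B$ is $1$-inverse-strongly monotone and $\mathrm{VI}(H,B)=\{0\}$. Let $\{\alpha_n\}$ be admissible, and let $\{s_n\}$ lie in a compact subinterval of $(0,2)$. For every $x_1\ne0$, the sequence generated by* (1.1) *with*
$$y_n=\alpha_nx_n+(1-\alpha_n)(x_n-s_nBx_n)$$
*satisfies $\|x_n\|=n^{-1+o(1)}$.*

*Proof* Apply Theorem 2.1 with $t_n=(1-\alpha_n)s_n$. □

The scheme for two nonexpansive mappings in [1, Theorem 3.2] produces the same $y_n$ for the pair $(I,I-T)$. It therefore has the same rate under the parameter restrictions imposed there.

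We turn to the resolvent schemes for zero point and equilibrium problems in [1, Corollary 2.2 and Theorem 3.5], with a constant step size. The equilibrium problem for a bifunction $F$ asks for $x$ such that $F(x,y)\ge0$ for all $y\in H$. The scheme in [1] uses the resolvent of
$$A_Fx=\{z\in H:F(x,y)\ge\langle y-x,z\rangle,\ \forall y\in H\}.$$

**Theorem 3.2** *For each $s>0$, there is a Lipschitz maximal monotone mapping $M:H\to H$ with $M^{-1}(0)=\{0\}$ and the following property. For every $x_1\ne0$, the sequence generated by* (1.1) *with $y_n=(I+sM)^{-1}x_n$ satisfies $\|x_n\|=n^{-1+o(1)}$, although $(I+sM)^{-1}$ is rapidly convergent. Moreover, $M=A_F$ for a continuous monotone bifunction $F$ that vanishes on the diagonal and is affine in its second variable.*

*Proof* Since $T$ is $\frac18$-Lipschitz, $S=I-T$ is a bijection with a Lipschitz inverse. Put
$$M=s^{-1}(S^{-1}-I)=s^{-1}TS^{-1}.$$
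Then $(I+sM)^{-1}=S$ and $M^{-1}(0)=\{0\}$. Inverse-strong monotonicity of $T$ gives $\langle Sx-Sz,Tx-Tz\rangle\ge0$, so $M$ is monotone. It is maximal because it is continuous on all of $H$. The rate follows from Theorem 2.1 with $t_n\equiv1$. The bifunction $F(x,y)=\langle Mx,y-x\rangle$ has the stated properties. □

**Remark 3.3** We do not claim that $M$ is a subdifferential, so the convex minimization scheme in [1, Theorem 3.1] is not covered. For strict contractions, we have not determined the optimal exponent, or whether the factor $\log\log n$ in Theorem 2.3 can be removed for all admissible parameters.
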